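\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tmin}{\tau_{\wedge}}
\newcommand{\tmax}{\tau_{\vee}}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal stopping under several random horizons\\ with unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a public filtration $\mathbb F$ and $n$ random times of which only the individual Az\'ema supermartingales are known. This is exactly the information carried by the values of single-horizon optimal stopping problems with predictable recovery. No immersion, density or positivity assumption is made. Unlike marginal laws, these data restrict the copula of the times, and we show that the restrictions are themselves given by optimal stopping. First, we characterize the possible conditional laws of the set of survivors. Second, for two times, we construct a least and a greatest joint survival function, in which Snell envelopes replace the Fr\'echet--Hoeffding bounds. Third, for every $n$, we construct one joint model that minimizes the conditional probability of no default at all dates at once. The minimum is an iterated Snell envelope. We also find the sharp upper bound at each date, and show that for $n\geq3$ no single model need attain it at all dates. As a result, we obtain the exact worst-case value of optimal stopping before the first default when the recovery is predictable, nondecreasing and below the reward. The worst-case model is the same for all such rewards.
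\end{abstract}

\section{Introduction}
Let $(\Omega,\F,P)$ be a complete probability space, and let $\mathbb F=(\F_t)_{t\geq0}$ be a filtration that satisfies the usual conditions and models the public information. A contract is terminated at a random time $\rho$, which need not be an $\mathbb F$-stopping time. It pays $X_\theta$ if it is exercised at a time $\theta<\rho$, and the recovery $k_\rho$ otherwise. Its value is
\begin{equation}\label{OSP}
V(\rho):=\sup_{\theta}E\left[X_\theta I_{\{\theta<\rho\}}+k_\rho I_{\{\rho\leq\theta\}}\right],
\end{equation}
where $\theta$ runs over the finite stopping times of the progressive enlargement of $\mathbb F$ with $\rho$. Choulli and Alsheyab \cite{CA} reduced (\ref{OSP}) to a problem under $\mathbb F$ when the Az\'ema supermartingale $P(\rho>t|\F_t)$ is positive. For predictable $k$, the value depends on $\rho$ only through this supermartingale. Conversely, the values determine the supermartingale (Lemma \ref{Value}).

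In credit risk and in life insurance, the horizon is often built from several times $\tau_1,\dots,\tau_n$. It is the first default $\tmin:=\min_i\tau_i$ for counterparty risk and joint-life contracts, and it is $\tmax:=\max_i\tau_i$ for last-survivor contracts. The single-horizon problems reveal the processes
$$G^i_t=P(\tau_i>t|\F_t),\qquad i=1,\dots,n,$$
and nothing else. This leads to four questions.
\begin{enumerate}
\item Which joint behaviours of the times are compatible with $G^1,\dots,G^n$?
\item What are the extremal forms of dependence between two times?
\item Is there one joint model in which the first of $n$ defaults is most likely to have occurred, at every date and in every state?
\item What are the extreme values of (\ref{OSP}) when the dependence is unknown?
\end{enumerate}
The inequalities of Fr\'echet and Hoeffding \cite{Frechet,Hoeffding}, applied conditionally, give
\begin{equation}\label{Classical}
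\Big(\sum_iG^i_t-n+1\Big)^+\leq P(\tmin>t|\F_t)\leq\min_iG^i_t .
\end{equation}
These bounds are attained when the $G^i$ are nonincreasing, as they are under immersion. In general they are not. To see why, let an observer of $\mathbb F$ choose a date after $t$ and a name, and win if that name is alive at that date. She can win only if some name is alive at $t$. Hence $P(\tmax>t|\F_t)$ is at least the Snell envelope $\Sn(\max_iG^i)_t$. Future fluctuations of the $G^i$ thus limit the present dependence.

We prove that obstructions of this kind give the exact bounds. For two times, (\ref{Classical}) becomes
\begin{equation}\label{Two}
\Sn\big((G^1+G^2-1)^+\big)_t\leq P(\tmin>t|\F_t)\leq G^1_t+G^2_t-\Sn(G^1\vee G^2)_t .
\end{equation}
Each side is attained by a model that is extremal for the whole joint survival function (Theorem \ref{ThTwo}). For $n\geq3$, the Snell envelope of the left side of (\ref{Classical}) is in general still too small. Our main result, Theorem \ref{ThMain}, shows that the sharp lower bound is $L^{\{1,\dots,n\}}$, where
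\begin{equation}\label{RecIntro}
L^{\emptyset}=1,\qquad L^J=\Sn\Big(\max_{i\in J}\big(G^i+L^{J\setminus\{i\}}-1\big)^+\Big),
\end{equation}
and that one model attains it at all dates. This model is the worst case in (\ref{OSP}), with $\rho=\tmin$, whenever $k$ is predictable, nondecreasing and below $X$ (Theorem \ref{ThStop}). All models are built on an extension of $\Omega$, and simultaneous defaults are allowed.

For one time, the existence of a model with a given Az\'ema supermartingale is known, see Jeanblanc and Song \cite{JS} and Li and Rutkowski \cite{LR}. The processes that determine single-name prices are identified in \cite{JL}. Stopping problems and reflected backward equations under one horizon are studied further in \cite{CA2,LLR,OE}. Several times have been joined through a chosen copula in \cite{SS,Song}, and bounds for two-name credit derivatives with given unconditional marginals appear in \cite{HI,Tankov}. We know of no earlier sharp bounds for given Az\'ema supermartingales.

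Three sections follow this introduction. Section 2 fixes the setting and the tools. Section 3 answers the four questions in order, and Section 4 concludes. The technical lemmas are proved in an appendix.

\section{Notation and the setting of several horizons}
We first fix notation, then define the joint models, and finally describe the finite models from which our constructions are obtained.

\subsection{General notation}
We write $[n]:=\{1,\dots,n\}$, and RCLL means right-continuous with left limits. Unless stated otherwise, adaptedness, stopping times and supermartingales refer to $\mathbb F$. A stopping time is \emph{simple} if it takes finitely many values, all finite. For a bounded nonnegative RCLL adapted process $Y$, the Snell envelope $\Sn(Y)$ is the smallest RCLL supermartingale above $Y$. It satisfies $\Sn(Y)_t=\esssup_{\theta}E[Y_\theta|\F_t]$, where $\theta\geq t$ runs over finite stopping times, see \cite{ElKaroui} and \cite[Appendix I]{DM}.

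\subsection{The horizons and their couplings}
Throughout, $n\geq2$ and $G^1,\dots,G^n$ are arbitrary RCLL supermartingales with values in $[0,1]$.

\begin{definition}
Let $\tau_1,\dots,\tau_n$ be the last $n$ coordinates on $\Omega\times[0,\infty]^n$. A \emph{coupling} is a probability $Q$ on the product $\sigma$-field, with first marginal $P$, such that $Q(\tau_i>t|\F_t)=G^i_t$ for all $i\in[n]$ and $t\geq0$. The convex set of all couplings is denoted by $\C$.
\end{definition}

Any times with these Az\'ema supermartingales, on any extension of $\Omega$, induce a coupling. For $Q\in\C$ and a random time $\rho$ on the product space, $G^Q(\rho)$ denotes the RCLL version of $Q(\rho>t|\F_t)$, and $V^Q(\rho)$ denotes the value (\ref{OSP}) under $Q$.

A \emph{reward} is a pair $(X,k)$ such that $X$ is optional, $k$ is predictable, and $|X|+|k|$ is dominated by an integrable random variable. It is of \emph{increasing type} if $k$ is RCLL and nondecreasing and $k\leq X$. This covers nonnegative claims with zero recovery, and annuities with a surrender option. It is of \emph{decreasing type} if $(-X,-k)$ is of increasing type.

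Let $H$ be a $[0,1]$-valued RCLL supermartingale, and let $A^H$ be the nondecreasing part, null at zero, of its Doob--Meyer decomposition. For bounded stopping times $\sigma$, put
$$\Phi(H,\sigma):=E\Big[k_0(1-H_0)+X_\sigma H_\sigma+\int_{(0,\sigma]}k\,dA^H\Big],\qquad \V(H):=\sup_\sigma\Phi(H,\sigma).$$
Assertion (a) below is the time-zero form of the reduction in \cite[Section 3]{CA}. We include a proof because our supermartingales may vanish.

\begin{lemma}\label{Value}
Let $(X,k)$ be a reward.\\
{\rm(a)} For $Q\in\C$ and any random time $\rho$, we have $V^Q(\rho)=\V(G^Q(\rho))$, and $\Phi(G^Q(\rho),\sigma)$ is the expected payoff of $\sigma$. For $\rho=\tmin$, the value is unchanged if $\mathbb F$ is enlarged progressively with all the $\tau_i$.\\
{\rm(b)} If the reward is of increasing type and $H\leq H'$, then $\Phi(H,\sigma)\leq\Phi(H',\sigma)$ for every $\sigma$. For the decreasing type the inequality is reversed.\\
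{\rm(c)} If $B\in\F_t$, $X=I_BI_{[t,\infty)}$ and $k=0$, then $\V(H)=E[I_BH_t]$.
\end{lemma}

\subsection{Finite models}
A \emph{grid} $\alpha$ consists of dates $0=t_0<\dots<t_m<\infty$ and finite $\sigma$-fields $\F^\alpha_0\subset\dots\subset\F^\alpha_m$ with $\F^\alpha_p\subset\F_{t_p}$. We put $t_{m+1}:=\infty$ and $\F^\alpha_{m+1}:=\F^\alpha_m$, and we ignore null atoms. A grid is refined by adding dates and enlarging the $\sigma$-fields. This makes the grids a directed set.

Finite models live on $\Omega\times[0,1)$ with the atomless probability $P\otimes{\rm Leb}$, still written $P$. The second coordinate is denoted by $\zeta$, and $P_p$, $E_p$ denote conditioning on $\F^\alpha_p$. For a bounded adapted process $Y$, put
$$Y^\alpha_p:=E_p[Y_{t_p}]\quad(p\leq m),\qquad Y^\alpha_{m+1}:=0.$$
If $Y$ is a nonnegative supermartingale, then $Y^\alpha$ is one for $(\F^\alpha_p)$. We write
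$$g^i:=(G^i)^\alpha,\qquad a^i_p:=g^i_p-E_p[g^i_{p+1}]\geq0\quad(p\leq m).$$
An \emph{admissible system} is a family of events $\Gamma^i_0\supset\dots\supset\Gamma^i_m\supset\Gamma^i_{m+1}=\emptyset$, $i\in[n]$, with $P_p(\Gamma^i_p)=g^i_p$. It defines times $\tau_i$ with values in $\{t_0,\dots,t_{m+1}\}$ by $\{\tau_i>t_p\}=\Gamma^i_p$. We denote by $Q_\alpha$ the law of $(\omega,\tau_1,\dots,\tau_n)$.

Admissible systems will be built backwards in time by means of the next lemma.

\begin{lemma}\label{Fill}
Fix a grid. In {\rm(a)} and {\rm(b)}, $A$ is an event and $g$ is $\F^\alpha_p$-measurable with $P_p(A)\leq g\leq1$.\\
{\rm(a)} If $A\subset B$ and $g\leq P_p(B)$, there is an event $A'$ with $A\subset A'\subset B$ and $P_p(A')=g$.\\
{\rm(b)} Given a finite chain of events (for inclusion), there is $A'\supset A$ with $P_p(A')=g$ and
\begin{equation}\label{Chain}
P_p(A'\cup C)=g\vee P_p(A\cup C)\quad\mbox{for every $C$ in the chain.}
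\end{equation}
{\rm(c)} If events $C^i_\ell$ satisfy $P_\ell(C^i_\ell)\leq a^i_\ell$ for all $i\in[n]$ and $\ell\leq m$, there is an admissible system with $C^i_\ell\subset\Gamma^i_\ell$.
\end{lemma}

The passage to continuous time uses compactness for stable convergence, as in \cite{JM}.

\begin{lemma}\label{Limit}
Choose an admissible system for every grid finer than some given one. There exist a subnet and $Q\in\C$ with the following properties.\\
{\rm(a)} For $B\in\F$ and $\varphi$ bounded and lower semicontinuous on $[0,\infty]^n$,
$$E^Q[I_B\varphi(\tau_1,\dots,\tau_n)]\leq\liminf E^{Q_\alpha}[I_B\varphi(\tau_1,\dots,\tau_n)]$$
along the subnet.\\
{\rm(b)} Let $\rho=\min_{i\in J}\tau_i$ with $\emptyset\neq J\subset[n]$, and let $H$ be bounded, RCLL and adapted. If $P_p(\rho>t_p)=H^\alpha_p$ for all the chosen systems and all $p\leq m$, then $G^Q(\rho)=H$.
\end{lemma}

The three lemmas are proved in Appendix \ref{App}. Lemmas \ref{Fill}-(c) and \ref{Limit} show in particular that $\C\neq\emptyset$.

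\section{Dependence between horizons and optimal stopping}
The first of the four subsections below describes the couplings through $\mathbb F$-adapted processes. The second treats two horizons, and the third treats any number of them. The fourth returns to problem (\ref{OSP}).

\subsection{Description of the couplings by $\mathbb F$-processes}
Let $\Sigma_t:=\{i:\tau_i>t\}$ be the set of survivors. A family $\mathcal U$ of subsets of $[n]$ is \emph{increasing} if it contains all supersets of its members. For a trivial filtration, the next theorem is a case of the theorem of Kamae and Krengel \cite{KK}.

\begin{theorem}\label{ThReal}
{\rm(a)} Let $(\pi^J)_{J\subset[n]}$ be nonnegative RCLL adapted processes with $\sum_J\pi^J=1$ and $\sum_{J\ni i}\pi^J=G^i$ for all $i$. There exists $Q\in\C$ with $Q(\Sigma_t=J|\F_t)=\pi^J_t$ for all $J$ and $t$ if and only if $\sum_{J\in\mathcal U}\pi^J$ is a supermartingale for every increasing family $\mathcal U$.\\
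{\rm(b)} Let $n=2$. An RCLL adapted process $H$ equals $G^Q(\tmin)$ for some $Q\in\C$ if and only if $(G^1+G^2-1)^+\leq H\leq G^1\wedge G^2$ and both $H$ and $G^1+G^2-H$ are supermartingales.
\end{theorem}

\begin{proof}
a) The condition is necessary because $I_{\{\Sigma_t\in\mathcal U\}}$ is nonincreasing in $t$. For the converse we use Strassen's theorem \cite{Strassen}: if two laws $\mu,\nu$ on the subsets of $[n]$ satisfy $\mu(\mathcal U)\leq\nu(\mathcal U)$ for all increasing $\mathcal U$, they are the marginals of a law $\gamma$ carried by the pairs $J\subset J'$.

Fix a grid and put $S_{m+1}:=\emptyset$. We construct backwards random sets $S_p\supset S_{p+1}$ with $P_p(S_p=J)=(\pi^J)^\alpha_p$. On an atom of $\F^\alpha_p$, let $\mu$ be the conditional law of $S_{p+1}$, and let $\nu(J):=(\pi^J)^\alpha_p$. Strassen's condition is trivial for $p=m$, and it follows from the supermartingale property for $p<m$. Within the atom, split each event $\{S_{p+1}=J\}$ into pieces of conditional probabilities $\gamma(J,J')$, and put $S_p:=J'$ on the corresponding piece.

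The events $\Gamma^i_p:=\{i\in S_p\}$ form an admissible system. By Lemma \ref{Limit}-(b), the limit coupling satisfies $Q(\Sigma_t\supset J|\F_t)=\sum_{J'\supset J}\pi^{J'}_t$ for every $J$. Inclusion--exclusion gives the claim.\\
b) For $n=2$, the process $H=\pi^{\{1,2\}}$ determines the other three $\pi^J$. The inequalities say that all four are nonnegative. The nontrivial increasing families give the processes $H$, $G^1$, $G^2$ and $G^1+G^2-H$.
\end{proof}

\begin{remark}
Taking $H=G^1$ in (b) and using Lemma \ref{Value}, we see that three statements are equivalent for $n=2$: $\V(G^1)\leq\V(G^2)$ for all rewards of increasing type; $G^1\leq G^2$; and $\tau_1\leq\tau_2$ under some coupling.
\end{remark}

\subsection{Two horizons: the least and the greatest joint law}
For $s\geq0$, let $G^{i,s}$ be the RCLL version of the supermartingale $u\mapsto E[G^i_{s\vee u}|\F_u]$. Under every coupling, $G^{i,s}_u=Q(\tau_i>s\vee u|\F_u)$.

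\begin{theorem}\label{ThTwo}
Let $n=2$.\\
{\rm(a)} For all $Q\in\C$ and $s,t,u\geq0$,
\begin{equation}\label{TwoFull}
\begin{split}
\Sn\big((G^{1,s}+G^{2,t}-1)^+\big)_u&\leq Q(\tau_1>s\vee u,\ \tau_2>t\vee u\,|\,\F_u)\\
&\leq G^{1,s}_u+G^{2,t}_u-\Sn(G^{1,s}\vee G^{2,t})_u .
\end{split}
\end{equation}
{\rm(b)} There exist $Q^-,Q^+\in\C$ such that, for all $s,t,u$, the first inequality is an equality under $Q^-$ and the second is an equality under $Q^+$.
\end{theorem}

The case $s=t=0$ is (\ref{Two}). The case $u=0$ shows that the joint survival function of every coupling lies between those of $Q^-$ and $Q^+$.

\begin{remark}
(a) The classical bound $G^1\wedge G^2$ is attained if and only if $G^1\vee G^2$ is a supermartingale. A given $G^1$ has this property against every constant $G^2=c\in[0,1]$ only if $G^1$ is nonincreasing. Indeed, each nonnegative supermartingale $(G^1-c)^+$ is then absorbed at zero.\\
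(b) The gap already appears for constant intensities. Let $\mathbb F$ be generated by a Brownian motion $W$, and take $\lambda>0$, $0<c<1$ and $T$ with $(1+c)e^{-\lambda T}\leq1$. Let $B$ be the process $W_{t\vee T}-W_T$ stopped when it reaches $\pm1$, and put
$$G^1_t:=e^{-\lambda t}(1+cB_t),\qquad G^2_t:=e^{-\lambda t}(1-cB_t).$$
Both processes are positive, and both times are exponential with intensity $\lambda$. The stopping problem for $G^1_t\vee G^2_t=e^{-\lambda t}(1+c|B_t|)$, started at $T$, is a symmetric one-dimensional problem. It is therefore solved by the exit time of $B$ from an interval $(-b,b)$. Hence
$$\max_{Q\in\C}Q(\tmin>T)=e^{-\lambda T}\Big(2-\max_{0\leq b\leq1}\frac{1+cb}{\cosh(b\sqrt{2\lambda})}\Big)<e^{-\lambda T}.$$
In particular, no coupling makes these two times comonotone.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ThTwo}]
Part 1 proves (a), while Parts 2 and 3 construct $Q^+$ and $Q^-$.\\
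{\bf Part 1.} The events $\{\tau_1>s\vee u\}$ and $\{\tau_2>t\vee u\}$ decrease in $u$ and have right-continuous indicators. So the $\F_u$-conditional probabilities of their intersection and of their union have RCLL versions that are supermartingales. These dominate $(G^{1,s}+G^{2,t}-1)^+$ and $G^{1,s}\vee G^{2,t}$ respectively, hence also the Snell envelopes of these processes. Since their sum is $G^{1,s}+G^{2,t}$, we get (\ref{TwoFull}).\\
{\bf Part 2.} Fix a grid. For $\ell=m,\dots,0$, apply Lemma \ref{Fill}-(b) twice with the $\sigma$-field $\F^\alpha_\ell$. First enlarge $\Gamma^1_{\ell+1}$ to $\Gamma^1_\ell$, using $g=g^1_\ell$ and the chain $(\Gamma^2_q)_{q>\ell}$. Then enlarge $\Gamma^2_{\ell+1}$ to $\Gamma^2_\ell$, using $g=g^2_\ell$ and the chain $(\Gamma^1_p)_{p\geq\ell}$. This gives an admissible system that does not depend on $s,t,u$. Let $Q^+$ be given by Lemma \ref{Limit}.

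Suppose that the grid contains $u$, $s=t_p$ and $t=t_q$. Put $R:=\Sn(G^{1,s}\vee G^{2,t})$, $y_\ell:=P_\ell(\Gamma^1_{p\vee\ell}\cup\Gamma^2_{q\vee\ell})$, and
$$\gamma^1_\ell:=P_\ell(\Gamma^1_{p\vee\ell})=(G^{1,s})^\alpha_\ell,\qquad \gamma^2_\ell:=P_\ell(\Gamma^2_{q\vee\ell})=(G^{2,t})^\alpha_\ell .$$
From $\ell+1$ to $\ell$, the two events in the union change one after the other. Each one either stays the same, or is enlarged using a chain that contains the other. Thus (\ref{Chain}) gives
$$y_\ell\leq\max\big(E_\ell[y_{\ell+1}],\gamma^1_\ell,\gamma^2_\ell\big),\qquad y_{m+1}=0.$$
As $R^\alpha$ is a nonnegative supermartingale above $\gamma^1$ and $\gamma^2$, backward induction yields $y\leq R^\alpha$. Hence, for all fine enough grids,
$$Q_\alpha(\tau_1>s\vee u\ \mbox{ or }\ \tau_2>t\vee u)\leq E[R_u].$$
The event is given by an open subset of $[0,\infty]^2$, so the inequality passes to $Q^+$. By Part 1, its conditional probability given $\F_u$ is at least $R_u$. It therefore equals $R_u$.\\
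{\bf Part 3.} Repeat the construction with each chain replaced by the chain of its complements, and call the limit $Q^-$. For $C=B^c$, the equality (\ref{Chain}) at index $\ell$ reads
$$P_\ell(A'\cap B)=\big(g+P_\ell(B)-1\big)\vee P_\ell(A\cap B).$$
So $y_\ell:=P_\ell(\Gamma^1_{p\vee\ell}\cap\Gamma^2_{q\vee\ell})$ satisfies $y_\ell\leq\max(E_\ell[y_{\ell+1}],\gamma^1_\ell+\gamma^2_\ell-1)$. We conclude as in Part 2, with $R:=\Sn((G^{1,s}+G^{2,t}-1)^+)$ and the open set $\{\tau_1>s\vee u,\ \tau_2>t\vee u\}$.
\end{proof}

\subsection{Many horizons: iterated Snell envelopes}
We treat the first $r$ defaults together. Fix $r\in\{1,\dots,n-1\}$, and for $J\subset[n]$ put
$$Z^{r,J}_t:=\Big(r-\sum_{i\in J}I_{\{\tau_i\leq t\}}\Big)^+ .$$
This is the outstanding notional of a tranche that absorbs the first $r$ defaults in $J$. Define bounded RCLL supermartingales by induction on $|J|$:
\begin{equation}\label{Rec}
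L^{r,\emptyset}:=r,\qquad L^{r,J}:=\Sn\Big(\max_{i\in J}\big(G^i+L^{r,J\setminus\{i\}}-1\big)^+\Big).
\end{equation}
We write $L:=L^{1,[n]}$. For stopping times $\theta=(\theta_i)_{i\in J}$ with values in $[0,\infty]$, put
\begin{equation}\label{Pi}
\Pi^J(\theta):=\Big(r-\sum_{i\in J}I_{\{\theta_i=\infty\}}\Big)^+-\sum_{i\in J}(1-G^i_{\theta_i})I_{\{\theta_i<\infty\}}.
\end{equation}
Here is our main result.

\begin{theorem}\label{ThMain}
Let $1\leq r\leq n-1$.\\
{\rm(a)} Every $Q\in\C$ satisfies $E^Q[Z^{r,[n]}_t|\F_t]\geq L^{r,[n]}_t$ for all $t\geq0$. There exists $Q^{(r)}\in\C$ under which equality holds for all $t\geq0$.\\
{\rm(b)} For all $t\geq0$, we have $E[L^{r,[n]}_t]=\sup\{E[\Pi^{[n]}(\theta)]:\ \theta_1,\dots,\theta_n\geq t\}$.\\
{\rm(c)} The set $\{G^Q(\tmin):Q\in\C\}$ has a least element, namely $L$.\\
{\rm(d)} The set $\{G^Q(\tmax):Q\in\C\}$ has a least and a greatest element, namely
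$$M^-:=\Sn\big(\max_iG^i\big)\qquad\mbox{and}\qquad M^+:=\sum_iG^i-\Sn\Big(\big(\sum_iG^i-1\big)^+\Big).$$
\end{theorem}

\begin{remark}
If the $G^i$ are nonincreasing, induction in (\ref{Rec}) gives $L=(\sum_iG^i-n+1)^+$. In general the iteration cannot be replaced by one Snell envelope of this process. Let $\Omega$ consist of two equally likely points $a,b$, revealed at time $1$. Let $(G^1,G^2,G^3)$ equal $(1,\frac12,\frac12)$ on $[0,1)$, $(I_{\{a\}},I_{\{b\}},I_{\{b\}})$ on $[1,2)$, and zero afterwards. Then $(G^1+G^2+G^3-2)^+$ vanishes identically, whereas $L_0=L^{1,\{2,3\}}_0=\frac12$.
\end{remark}

The proof rests on two lemmas. The first follows the reduction of multiple stopping to iterated single stopping in \cite{KQR}.

\begin{lemma}\label{Multi}
If $\sigma$ and $\theta_i\geq\sigma$, $i\in J$, are stopping times with values in $[0,\infty]$, then $E[\Pi^J(\theta)|\F_\sigma]\leq L^{r,J}_\sigma$.
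\end{lemma}

\begin{proof}
We use induction on $|J|$, the case $J=\emptyset$ being trivial. Note that (\ref{Rec}) gives $L^{r,J}\geq(r-|J|)^+$. Put $\sigma':=\min_{i\in J}\theta_i$. On $\{\sigma'=\infty\}$ we have $\Pi^J=(r-|J|)^+\leq L^{r,J}_\infty$. On $\{\sigma'=\theta_i<\infty\}\in\F_{\sigma'}$ we have $\Pi^J=\Pi^{J\setminus\{i\}}+G^i_{\sigma'}-1$, so that there
$$E[\Pi^J|\F_{\sigma'}]\leq L^{r,J\setminus\{i\}}_{\sigma'}+G^i_{\sigma'}-1\leq L^{r,J}_{\sigma'} .$$
Optional sampling between $\sigma$ and $\sigma'$ ends the proof.
\end{proof}

The second lemma is the core of the argument. It uses the max-flow min-cut theorem \cite{FF}, flows that are maximal for nested sets of sources as in \cite{Megiddo}, and systematic sampling \cite{Madow}. For a single stopping problem, stopping times were interpreted as cuts in \cite{CG}.

\begin{lemma}\label{Flow}
For every grid there is an admissible system with the following property. For each $p\leq m$, there exist $\mathbb F$-stopping times $\theta_1,\dots,\theta_n\geq t_p$ such that
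$$E^{Q_\alpha}\big[Z^{r,[n]}_{t_p}\big]\leq E\big[\Pi^{[n]}(\theta)\big].$$
\end{lemma}

\begin{proof}
Put $j:=n-r$. We build a flow, turn it into an admissible system, and read the stopping times from a minimal cut.\\
{\bf Part 1.} Consider the following finite network. Here $i\in[n]$, $0\leq\ell\leq m$, $v$ is an atom of $\F^\alpha_\ell$, and $w$ is an atom of $\F^\alpha_m$.
$$\begin{array}{ll}
\mbox{arc}&\mbox{capacity}\\ \hline
\mbox{source}\to(i,\ell,v)&E[a^i_\ell I_v]\\
(i,\ell,v)\to(i,w),\ \mbox{ for }w\subset v\qquad&\infty\\
(i,w)\to w&P(w)\\
w\to\mbox{sink}&jP(w)
\end{array}$$
Let $\mathcal N_p$ be the network obtained by deleting the source arcs with $\ell<p$, and let $f_p$ be the value of its maximal flow.

Start from a maximal flow of $\mathcal N_m$. Augment it to a maximal flow of $\mathcal N_{m-1}$, then of $\mathcal N_{m-2}$, and so on. With shortest augmenting paths, each stage ends after finitely many steps \cite{EK}. Such a path never returns to the source, so the flow on a source arc never decreases. Hence, for every $p$, the final flow sends at least $f_p$ through the source arcs with $\ell\geq p$.

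On each atom $w$, let $x^i_\ell$ be the final flow on $(i,\ell,v)\to(i,w)$ divided by $P(w)$, where $v\supset w$. These nonnegative $\F^\alpha_m$-measurable variables satisfy
\begin{equation}\label{FlowX}
E_\ell[x^i_\ell]\leq a^i_\ell,\qquad\sum_\ell x^i_\ell\leq1,\qquad\sum_{i,\ell}x^i_\ell\leq j,\qquad\sum_i\sum_{\ell\geq p}E[x^i_\ell]\geq f_p .
\end{equation}
{\bf Part 2.} For each $\omega$, place half-open intervals of lengths $x^i_\ell(\omega)$ end to end from the origin, in the lexicographic order of $(i,\ell)$. Let $C^i_\ell$ be the event that the interval indexed by $(i,\ell)$ meets $\zeta+\mathbb Z$. Its conditional probability given $\omega$ is $x^i_\ell$.

The intervals with the same $i$ form one interval of length at most one, so the events $C^i_0,\dots,C^i_m$ are disjoint. All the intervals lie in $[0,j)$, so at most $j$ of the events occur. By (\ref{FlowX}) and Lemma \ref{Fill}-(c), there is an admissible system with $C^i_\ell\subset\Gamma^i_\ell$. With $N_p:=\sum_iI_{\Gamma^i_p}$, we then have
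$$\sum_i\sum_{\ell\geq p}I_{C^i_\ell}\leq j\wedge N_p .$$
Since $Z^{r,[n]}_{t_p}=N_p-j\wedge N_p$, it follows that
\begin{equation}\label{FlowBound}
E^{Q_\alpha}\big[Z^{r,[n]}_{t_p}\big]\leq\sum_iE[g^i_p]-f_p\qquad\mbox{for all }p\leq m.
\end{equation}
{\bf Part 3.} Fix $p$, and take a cut of $\mathcal N_p$ with capacity $f_p$. Let $W_i$ be the union of the atoms $w$ such that $(i,w)$ is on the source side. Put
$$\beta_i:=\min\{\ell\in\{p,\dots,m\}:\ P_\ell(W_i)=1\},\qquad\min\emptyset:=m+1.$$
This is an $(\F^\alpha_\ell)$-stopping time, and $\{\beta_i\leq m\}=W_i$.

If $\ell\geq p$ and $v\not\subset W_i$, then $(i,\ell,v)$ is on the sink side, because no infinite arc is cut. So the source arc into $(i,\ell,v)$ is cut. Moreover, for each $w$, either the arc $w\to{\rm sink}$ is cut, or all the arcs $(i,w)\to w$ with $w\subset W_i$ are cut. With $b:=\sum_iI_{W_i}$, we obtain
$$f_p\geq\sum_iE\Big[\sum_{p\leq\ell<\beta_i}a^i_\ell\Big]+E[j\wedge b]=\sum_iE[g^i_p-g^i_{\beta_i}]+E[j\wedge b].$$
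The times $\theta_i:=t_{\beta_i}$ are $\mathbb F$-stopping times, exactly $b$ of them are finite, and $E[g^i_{\beta_i}]=E[G^i_{\theta_i}I_{\{\theta_i<\infty\}}]$. Hence the right side of (\ref{FlowBound}) is at most
$$E\Big[\sum_iG^i_{\theta_i}I_{\{\theta_i<\infty\}}-j\wedge b\Big]=E\Big[(b-j)^+-\sum_i(1-G^i_{\theta_i})I_{\{\theta_i<\infty\}}\Big].$$
As $b-j=r-(n-b)$, this equals $E[\Pi^{[n]}(\theta)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
Parts 1 and 2 prove (a), (b) and (c). Part 3 proves (d).\\
{\bf Part 1.} Let $Q\in\C$. The process $Z^{r,J}$ is bounded, right-continuous and nonincreasing. So $Y^J_t:=E^Q[Z^{r,J}_t|\F_t]$ has an RCLL version, which is a nonnegative supermartingale. For $i\in J$ we have $Z^{r,J}_t\geq Z^{r,J\setminus\{i\}}_t-I_{\{\tau_i\leq t\}}$, and therefore $Y^J\geq(G^i+Y^{J\setminus\{i\}}-1)^+$. Induction on $|J|$ and the minimality of the Snell envelope give $Y^J\geq L^{r,J}$.\\
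{\bf Part 2.} Let $Q^{(r)}$ be obtained from the systems of Lemma \ref{Flow} by Lemma \ref{Limit}. Each $t$ belongs to all fine enough grids, and $Z^{r,[n]}_t$ is a lower semicontinuous function of $(\tau_1,\dots,\tau_n)$. Using Part 1, then Lemmas \ref{Flow} and \ref{Limit}-(a), and then Lemma \ref{Multi}, we get
$$E[L^{r,[n]}_t]\leq E^{Q^{(r)}}[Z^{r,[n]}_t]\leq\sup_{\theta_1,\dots,\theta_n\geq t}E[\Pi^{[n]}(\theta)]\leq E[L^{r,[n]}_t].$$
This proves (b). It also shows that, under $Q^{(r)}$, the two sides of $Y^{[n]}_t\geq L^{r,[n]}_t$ have the same expectation, which proves (a). Assertion (c) is the case $r=1$, since $Z^{1,[n]}_t=I_{\{\tmin>t\}}$.\\
{\bf Part 3.} For $|J|\leq r$, induction gives $L^{r,J}=r-|J|+\sum_{i\in J}G^i$. Hence $L^{n-1,[n]}=\Sn((\sum_iG^i-1)^+)$. Since $I_{\{\tmax>t\}}=\sum_iI_{\{\tau_i>t\}}-Z^{n-1,[n]}_t$, assertion (a) shows that $M^+$ is the greatest element.

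Every $G^Q(\tmax)$ is a supermartingale above $\max_iG^i$, so $G^Q(\tmax)\geq M^-$. Fix a grid, and note that $M^-\leq1$. By Lemma \ref{Fill}-(a), we can choose backwards events $B_p\supset B_{p+1}$, with $B_{m+1}=\emptyset$ and $P_p(B_p)=(M^-)^\alpha_p$. As $g^i\leq(M^-)^\alpha$, the same lemma gives an admissible system with $\Gamma^i_{p+1}\subset\Gamma^i_p\subset B_p$. By Lemma \ref{Limit}-(a), the limit coupling satisfies $Q(\tmax>t)\leq E[M^-_t]$ for all $t$. Thus $G^Q(\tmax)=M^-$.
\end{proof}

It remains to bound $G^Q(\tmin)$ from above when $n\geq3$. The bound involves randomized stopping. For a simple stopping time $\sigma$, let $\mathcal K_\sigma$ be the set of $n$-tuples $K=(K^1,\dots,K^n)$ of adapted, right-continuous, nondecreasing processes with values in $[0,1]$ that vanish on $[0,\sigma)$. We set $K^i_{0-}:=0$ and
\begin{align*}
\Psi_\sigma(K)&:=\sum_i\Big(G^i_\sigma-\int_{[0,\infty)}G^i\,dK^i\Big)+\Big(\sum_iK^i_\infty-n+1\Big)^+,\\
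U_\sigma&:=\essinf_{K\in\mathcal K_\sigma}E[\Psi_\sigma(K)|\F_\sigma].
\end{align*}

\begin{theorem}\label{ThUp}
{\rm(a)} Let $\sigma$ be a simple stopping time. Then $G^Q(\tmin)_\sigma\leq U_\sigma$ for all $Q\in\C$, with equality for some $Q\in\C$ that may depend on $\sigma$.\\
{\rm(b)} For every $n\geq3$, there exist $\mathbb F$ and $G^1,\dots,G^n$ such that $\{G^Q(\tmin):Q\in\C\}$ has no greatest element.
\end{theorem}

\begin{proof}
Parts 1 and 2 prove (a), and Part 3 proves (b).\\
{\bf Part 1.} Let $Q\in\C$, $K\in\mathcal K_\sigma$ and $B\in\F_\sigma$. Since $I_BK^i$ is adapted, optional projection gives
$$E\Big[I_B\int G^i\,dK^i\Big]=E^Q[I_BK^i_{\tau_i-}]\leq E^Q[I_BI_{\{\tau_i>\sigma\}}K^i_\infty].$$
Hence
$$E[I_B\Psi_\sigma(K)]\geq E^Q\Big[I_B\sum_iI_{\{\tau_i>\sigma\}}(1-K^i_\infty)+I_B\Big(1-\sum_i(1-K^i_\infty)\Big)^+\Big].$$
The integrand is nonnegative, and it is at least one on $B\cap\{\tmin>\sigma\}$. This proves the inequality in (a).\\
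{\bf Part 2.} For all fine enough grids, $\sigma=t_\beta$ for an $(\F^\alpha_\ell)$-stopping time $\beta\leq m$. Consider the finite linear program of maximizing $E[\xi]$ over $\F^\alpha_m$-measurable variables $\xi\in[0,1]$ and $x^i_\ell\geq0$ such that
$$\xi\leq\sum_\ell x^i_\ell\quad\mbox{and}\quad E_\ell[x^i_\ell]\leq a^i_\ell I_{\{\ell\geq\beta\}}\qquad\mbox{for all }i,\ell.$$
Let $(\xi,x)$ be optimal. Linear programming duality gives $\F^\alpha_m$-measurable $\eta_i\geq0$ and $\F^\alpha_\ell$-measurable $c^i_\ell\geq\eta_i$ such that
$$E[\xi]=\sum_iE\Big[\sum_{\ell=\beta}^ma^i_\ell c^i_\ell\Big]+E\Big[\Big(1-\sum_i\eta_i\Big)^+\Big].$$
Define $K\in\mathcal K_\sigma$, constant on each $[t_\ell,t_{\ell+1})$, by
$$K^i_{t_\ell}:=I_{\{\ell\geq\beta\}}\Big(1-\min_{\beta\leq q\leq\ell}c^i_q\Big)^+.$$
Then $1-K^i_{t_\ell}\leq c^i_\ell$ for $\ell\geq\beta$, and $1-K^i_\infty\geq1\wedge\eta_i$. Since $g^i_q=E_q[\sum_{\ell\geq q}a^i_\ell]$, summation by parts gives
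$$E\Big[\sum_{\ell=\beta}^ma^i_\ell(1-K^i_{t_\ell})\Big]=E\Big[G^i_\sigma-\int G^i\,dK^i\Big].$$
As $(1-\sum_i\eta_i)^+=(1-\sum_i1\wedge\eta_i)^+$, we conclude that $E[\xi]\geq E[\Psi_\sigma(K)]\geq E[U_\sigma]$.

Now apply Lemma \ref{Fill}-(c) to $C^i_\ell:=\{\sum_{q<\ell}x^i_q\leq\zeta<\sum_{q\leq\ell}x^i_q\}$. Almost surely on $\{\zeta<\xi\}$, for each $i$ some $C^i_\ell$ with $\ell\geq\beta$ occurs. So $Q_\alpha(\tmin>\sigma)\geq E[U_\sigma]$. For $\varepsilon>0$ and all fine enough grids, it follows that
$$Q_\alpha(\tmin\geq\sigma+\varepsilon)\geq E[U_\sigma]-\sum_iE[G^i_\sigma-G^i_{\sigma+\varepsilon}].$$
The event on the left is a finite disjoint union of products of an event of $\F$ with a closed set. By Lemma \ref{Limit}-(a), the inequality passes to the limit coupling $Q$. Letting $\varepsilon\downarrow0$ gives $Q(\tmin>\sigma)\geq E[U_\sigma]$, and Part 1 then forces $G^Q(\tmin)_\sigma=U_\sigma$.\\
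{\bf Part 3.} It suffices to treat $n=3$, since further names can be given $G^i\equiv1$. Let $\Omega=\{1,2,3\}$ with the uniform law, and let the point be revealed at time $2$. Let $(G^1,G^2,G^3)$ equal
$$(\tfrac23,\tfrac23,1)\mbox{ on }[0,1),\qquad(\tfrac23,\tfrac23,\tfrac13)\mbox{ on }[1,2),\qquad(I_{\{1\}},I_{\{2\}},I_{\{3\}})\mbox{ on }[2,3),$$
and zero afterwards. Let $\tau_3$ equal $3$ at the point $3$, and $1$ elsewhere. For $i=1,2$, choose a point $w_i\neq i$, and let $\tau_i$ equal $3$ at $i$, $2$ at $w_i$, and $0$ at the remaining point. Each choice gives a coupling. For $w_1=w_2=3$ we get $Q(\tmin>1)=1/3$. For $(w_1,w_2)=(2,1)$ we get $Q(\tmin>0)=2/3$.

Now let $Q$ be any coupling with $Q(\tmin>1)\geq1/3$. Up to null sets, $\{\tau_i>2\}=\{i\}$ for each $i$. As $Q(\tau_3>1)=1/3$, we get $\{\tmin>1\}=\{\tau_3>1\}=\{3\}$. For $i=1,2$, the event $\{\tau_i>0\}$ thus contains $\{i,3\}$ and has probability $2/3$, so it equals $\{i,3\}$. Hence $Q(\tmin>0)=1/3$, and no coupling dominates both of the two above.
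\end{proof}

\subsection{The optimal stopping problem under unknown dependence}
We can now answer the fourth question. Each bound below is computed under $(\mathbb F,P)$ from $G^1,\dots,G^n$ and the reward alone.

\begin{theorem}\label{ThStop}
In {\rm(a)} and {\rm(b)}, let $(X,k)$ be a reward of increasing type.\\
{\rm(a)} With $\sigma$ running over the bounded $\mathbb F$-stopping times,
$$\min_{Q\in\C}V^Q(\tmin)=\sup_\sigma\min_{Q\in\C}\Phi(G^Q(\tmin),\sigma)=\V(L).$$
All these minima are attained by the coupling $Q^{(1)}$, which does not depend on the reward. A time $\sigma$ that is $\varepsilon$-optimal for $\V(L)$ earns at least $\V(L)-\varepsilon$ under every coupling.\\
{\rm(b)} We have $\{V^Q(\tmax):Q\in\C\}=[\V(M^-),\V(M^+)]$. If $n=2$, then also
$$\{V^Q(\tmin):Q\in\C\}=\Big[\V(L),\ \V\big(G^1+G^2-\Sn(G^1\vee G^2)\big)\Big].$$
{\rm(c)} If $(X,0)$ is a reward with $X$ nonnegative and RCLL, then for every $n$
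$$\sup_{Q\in\C}V^Q(\tmin)=\sup_{\sigma\ {\rm simple}}E[X_\sigma U_\sigma].$$
{\rm(d)} For a reward of decreasing type, $\max_{Q\in\C}V^Q(\tmin)=\V(L)$, and {\rm(b)} holds with the endpoints of each interval exchanged.
\end{theorem}

\begin{proof}
a) Theorem \ref{ThMain}-(c) and Lemma \ref{Value}-(b) give $\Phi(G^Q(\tmin),\sigma)\geq\Phi(L,\sigma)$ for all $Q$ and $\sigma$, with equality for $Q=Q^{(1)}$. All the claims follow from this and Lemma \ref{Value}-(a).\\
b) In the same way, Theorems \ref{ThMain}-(d) and \ref{ThTwo} show that the stated endpoints are the least and the greatest values. Along the segment joining two couplings, the expected payoff of each $\sigma$ is affine, with a slope bounded uniformly in $\sigma$. So the value is continuous along the segment, and all intermediate values occur.\\
c) A bounded stopping time is a decreasing limit of simple ones. By right-continuity and dominated convergence, $V^Q(\tmin)$ is the supremum of $E[X_\sigma G^Q(\tmin)_\sigma]$ over simple $\sigma$. Exchange the suprema over $Q$ and $\sigma$, and apply Theorem \ref{ThUp}-(a).\\
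d) Repeat a) and b) with the reversed inequality of Lemma \ref{Value}-(b).
\end{proof}

\section{Conclusion}
The reduction in \cite{CA} shows how one random horizon acts on an optimal stopping problem. With several horizons, the relation also runs the other way: optimal stopping problems, with rewards built from the individual Az\'ema supermartingales, determine how dependent the horizons can be. For two horizons, they give a least and a greatest joint law. For any number of horizons, they give the least survival process of the first default and both extreme survival processes of the last one. A greatest survival process of the first default may fail to exist from three horizons on.

These effects cannot be seen from marginal laws alone, as in \cite{HI,Tankov}, or from nonincreasing survival processes, as in \cite{SS}. In those settings the classical bounds are sharp. Our results hold for every filtration satisfying the usual conditions and for all $[0,1]$-valued RCLL supermartingales.

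Three questions remain open. First, the extreme values in Theorem \ref{ThStop} are obtained for monotone recoveries only. Second, the problem with horizon $\tmax$ is posed for an agent who does not observe the earlier deaths, and observing them may raise the value. Third, for recoveries that are optional but not predictable, one should also prescribe the dual optional projections used in \cite{CA}. Our limiting procedure does not control these when $\mathbb F$ carries discontinuous martingales.

\appendix
\section{Proofs of Lemmas \ref{Value}, \ref{Fill} and \ref{Limit}}\label{App}

\begin{proof}[Proof of Lemma \ref{Value}]
a) We begin with the standard reduction of stopping times, see \cite[XX.75]{DMM}. Let $\theta$ be a finite stopping time of either enlargement. For rational $q>0$, the event $\{\theta<q\}$ belongs, up to null sets, to the $\sigma$-field generated by $\F_q$ and the observed default indicators up to time $q$. These indicators vanish on $\{\rho>q\}$. So there is $B_q\in\F_q$ that coincides with $\{\theta<q\}$ on $\{\rho>q\}$. Then $\sigma(\omega):=\inf\{q:\omega\in B_q\}$ is an $\mathbb F$-stopping time with $\sigma\wedge\rho=\theta\wedge\rho$.

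The payoff depends on $\theta$ only through $\theta\wedge\rho$, which is finite. Hence the payoff of $\sigma\wedge T$ converges to that of $\theta$ as $T\to\infty$. By dominated convergence, the supremum in (\ref{OSP}) may be restricted to bounded $\mathbb F$-stopping times.

Put $H:=G^Q(\rho)$. Then $H$ is the optional projection of $I_{[0,\rho)}$, and $A^H$ is the dual predictable projection of $I_{\{0<\rho\leq\,\cdot\}}$. So the expected payoff of a bounded $\sigma$ is $\Phi(H,\sigma)$.\\
b) For $k$ predictable, RCLL and monotone, integration by parts gives
$$k_\sigma H_\sigma=k_0H_0+\int_{(0,\sigma]}k\,dH+\int_{(0,\sigma]}H_-\,dk .$$
After localization, we may take expectations and replace $dH$ by $-dA^H$. The localization is removed by dominated convergence. Indeed, $k$ has integrable variation, and
$$E\int|k|\,dA^H\leq E\Big[|k_0|+\int_{(0,\infty)}|dk|\Big]$$
because $E[A^H_\infty|\F_0]\leq1$ and the predictable projection of $A^H_\infty-A^H_-$ is at most $H_-\leq1$. We obtain
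$$\Phi(H,\sigma)=E\Big[k_0+(X_\sigma-k_\sigma)H_\sigma+\int_{(0,\sigma]}H_-\,dk\Big],$$
which is monotone in $H$ as claimed.\\
c) We have $\Phi(H,\sigma)=E[I_BI_{\{\sigma\geq t\}}H_\sigma]\leq E[I_BH_{\sigma\vee t}]\leq E[I_BH_t]$, with equality for $\sigma=t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Fill}]
For (a) and (b) we work on one atom of $\F^\alpha_p$.\\
a) The measure is atomless, so $B\setminus A$ has subsets of every measure between zero and its own.\\
b) Add the empty set and the whole space to the chain. Choose consecutive members $C_-\subset C_+$ with $P_p(A\cup C_-)\leq g\leq P_p(A\cup C_+)$. By (a), there is $A'$ between $A\cup C_-$ and $A\cup C_+$ with $P_p(A')=g$. If $C\subset C_-$, then $A'\cup C=A'\supset A\cup C$. If $C\supset C_+$, then $A'\cup C=A\cup C\supset A'$. In both cases (\ref{Chain}) holds.\\
c) Suppose $\Gamma^i_{\ell+1}$ has been constructed. Then $P_\ell(\Gamma^i_{\ell+1}\cup C^i_\ell)\leq E_\ell[g^i_{\ell+1}]+a^i_\ell=g^i_\ell\leq1$. By (a), this union can be enlarged to an event $\Gamma^i_\ell$ with $P_\ell(\Gamma^i_\ell)=g^i_\ell$.
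\end{proof}

\begin{proof}[Proof of Lemma \ref{Limit}]
For $\varphi$ continuous on the compact metrizable space $[0,\infty]^n$, let $T_\alpha\varphi\in L^\infty(P)$ be the $Q_\alpha$-conditional expectation of $\varphi(\tau_1,\dots,\tau_n)$ given $\omega$. By the theorems of Banach--Alaoglu and Tychonoff, there is a subnet along which $T_\alpha\varphi$ converges weak$^*$ to some $T\varphi$, for every $\varphi$. The map $T$ is linear and positive, and $T1=1$. Since $C([0,\infty]^n)$ is separable, the Riesz theorem represents $T$ by a probability kernel from $\Omega$ to $[0,\infty]^n$. Let $Q$ be the measure with first marginal $P$ and this kernel.

For continuous $\varphi$, assertion (a) holds with equality. A bounded lower semicontinuous function is an increasing limit of continuous ones, and this gives (a) in general.

In the setting of (b), let $B\in\F_t$ and $t'>t$. For all fine enough grids,
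$$Q_\alpha(B,\rho>t)=E[I_BH_t]\qquad\mbox{and}\qquad Q_\alpha(B,\rho\geq t')\geq E[I_BH_{t'}].$$
The set $\{\rho>t\}$ is open and the set $\{\rho\geq t'\}$ is closed. So (a) yields
$$E[I_BH_{t'}]\leq Q(B,\rho\geq t')\leq Q(B,\rho>t)\leq E[I_BH_t].$$
Letting $t'\downarrow t$ proves (b). The choice $J=\{i\}$ and $H=G^i$ shows that $Q\in\C$.
\end{proof}

\end{document}
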